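\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Rec}{\mathrm{Rec}}
\newcommand{\Lat}{\mathrm{Lat}}
\newcommand{\Gap}{\mathrm{Gap}}
\newcommand{\KL}{D_{KL}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\rank}{rank}

\title{Variational Auto-Encoders: The latent price of a learned covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Berger and Sebag advocated learning the variance of a Variational Auto-Encoder, and asked for observation models that follow the tangent of the data manifold. We establish the limits of such models in their setting of unlimited data, networks and latent space.
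A first result concerns uniform data on a sphere in $\R^D$. With a learned full covariance matrix, total collapse is optimal if and only if the weight of the latent loss is at least $(D+1)/(D-1)$.
The second and main result concerns a bounded, compactly supported density on any connected real-analytic $d$-manifold, blurred by isotropic Gaussian noise of size $\tau$. The least latent loss needed to come within a fixed $\varepsilon>0$ of the best possible ELBO is $\alpha\log(1/\tau)+O(1)$. The exponent $\alpha$ is rational, depends only on the manifold, and is the same for Gaussian and for arbitrary log-concave observation models.
It satisfies $r/2\le\alpha\le(2d+r)/6$, where $r$ is the noncommutative rank of the second fundamental form. Each bound is attained by an example with $r<d$; in particular, an explicit five-dimensional manifold has $\alpha=7/3$.
\end{abstract}

\section{Introduction}

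A Variational Auto-Encoder (VAE) \cite{kw,rmw} must locate the data manifold with its observation model, and store in its latent variable whatever that model cannot express. Berger and Sebag \cite{bs} showed that the first task can fail even with ideal networks: on a sphere of radius $R$ in $\R^D$, it fails whenever the standard deviation is fixed to some $\sigma\ge R/\sqrt{D-1}$. Their remedy is to learn a scalar or diagonal variance. They observed that this moves the difficulty to the second task, since more information must then be compressed, and they proposed to look for observation models that adapt to the local tangent space. We determine how far this proposal can go.

Our first claim is that, once the latent loss carries a weight $\lambda$, the failure on the sphere survives every way of learning a Gaussian covariance. For $\lambda\ge(D+1)/(D-1)$, the only optimal VAE ignores its input and outputs one isotropic Gaussian, whatever the radius. The threshold is exact in every dimension (Theorem~\ref{th:sphere}).

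Our second claim is that the latent information needed for a good fit is governed by an algebraic invariant of the manifold. Let the data have a bounded, compactly supported density on a connected real-analytic manifold $M$ of dimension $d$, and add isotropic Gaussian noise of size $\tau$. Scalar and diagonal variances then need $d\log(1/\tau)+O(1)$ nats, provided that no coordinate axis is everywhere tangent to $M$ (Proposition~\ref{pr:diag}). A covariance of the form $\tau^2\mathbf I+(\text{rank }d)$ lowers this to $\alpha(M)\log(1/\tau)+O(1)$, and no log-concave observation model does better (Theorem~\ref{th:cost}). No assumption is made on the curvature. The exponent is rational, and
\[
\frac r2\ \le\ \alpha(M)\ \le\ \frac d2-\frac{d-r}{6},
\]
where $r$ is the noncommutative rank of the second fundamental form (Theorem~\ref{th:rank}). Thus $\alpha=d/2$ exactly when $r=d$. One might expect every curved direction to contribute $1/2$ and every flat direction $0$. This is false: we exhibit a manifold with $\alpha=7/3$.

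Section~\ref{sec:back} fixes the notation and reviews earlier work. Section~\ref{sec:sphere} treats the sphere and Section~\ref{sec:cost} general manifolds. Open questions are collected in Section~\ref{sec:concl}.

\section{Formal Background and Related Work}\label{sec:back}

A VAE consists of a prior $p(z)$, an inference model $q(z|x)$, and an observation model $p(x|z)$, which is a density on $\R^D$. As in Theorem~1 of \cite{bs}, the latent space, the prior and the inference model are arbitrary. The only constraint is that each $p(\cdot|z)$ belongs to a given class. With $X$ drawn from the data and $Z$ from $q(\cdot|X)$, the reconstruction and latent losses are
\[
\Rec=-\E\log p(X|Z),\qquad \Lat=\E\,\KL\big(q(z|X)\,\|\,p(z)\big).
\]
We only consider VAEs for which both are finite. The Evidence Lower Bound (ELBO) is $-\Rec-\Lat$. If $X$ has finite differential entropy $h(X)$, the ELBO falls short of $-h(X)$ by
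\begin{equation}\label{eq:gap}
\Gap=\Rec+\Lat-h(X)=\KL\big(\mathrm{law}(X,Z)\,\|\,p(z)p(x|z)\big)\ge0 .
\end{equation}
Our lower bounds use the Donsker--Varadhan inequality. Let $W$ consist of $X$ and of any hidden variables used to draw it. The divergence of the law of $(W,Z)$ from $\mathrm{law}(W)\otimes p(z)$ equals $\Lat$. Hence, for $\psi\ge0$ with $\log\psi(W,Z)$ integrable,
\begin{equation}\label{eq:dv}
\E\log\psi(W,Z)\le\Lat+\log\int\E[\psi(W,z)]\,p(dz).
\end{equation}

\paragraph{Collapse.}
The weighted loss $\Rec+\lambda\Lat$ is that of the $\beta$-VAE \cite{higgins}, and it is the Lagrangian of a rate--distortion problem \cite{alemi}. Collapse thresholds are known for linear models \cite{wz}, and for the local stability of the collapsed solution at a fixed covariance \cite{local}. For the sphere, the closest result is the rate--distortion function of Dytso and Cardone \cite{dc}. Their Propositions~1 and~3 imply that the threshold for one learned scalar variance is $\lambda=D/(D-1)$. A full covariance is not described by a single squared-error distortion. We treat it through the conformal symmetry of the sphere, a device familiar from sharp integral inequalities \cite{lieb}.

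\paragraph{Latent information.}
For a scalar variance, the logarithmic growth of the latent loss at a rate set by $d$ underlies the analysis of Dai and Wipf \cite{dw}. For factorized observation models, the least latent loss is a form of Wyner's common information \cite{wyner}, and Biroli, Welling and Vitelli \cite{bwv} bound it below by the mutual information between blocks of coordinates. Proposition~\ref{pr:diag} is in that spirit and serves as a baseline. Such bounds do not apply once the observation model can represent correlations.

\paragraph{Geometry.}
The role of patches of width $\sqrt\tau$ on a curved hypersurface is classical \cite{dudley}. Mixtures of Gaussians aligned with a manifold are used for density estimation in \cite{brr}. The closest geometric work is by Gressman \cite{gressman}, who uses invariants of higher derivatives to compare the measure of a submanifold inside a convex set with the volume of that set. We borrow his use of invariant theory. His exponent is fixed by $d$ and $D$, and his measure vanishes on degenerate manifolds. Here the thickness $\tau$ is prescribed, the exponent is found for degenerate manifolds too, and the bound is matched by a probabilistic model.

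\section{Impact of the latent weight}\label{sec:sphere}

We return to the non-identifiability example of \cite{bs}, and let the decoder choose an arbitrary covariance for each latent value.

\begin{theorem}\label{th:sphere}
Let the data be uniform on the centered sphere of radius $R$ in $\R^D$, $D\ge2$. Let the observation model be $\mathcal N(\mu(z),\Sigma(z))$, with arbitrary means and positive definite covariances, and put
\[
\lambda^*=\frac{D+1}{D-1}.
\]
If $\lambda\ge\lambda^*$, the minimizers of $\Rec+\lambda\Lat$ are exactly the collapsed VAEs, for which $q(z|x)=p(z)$ and $p(x|z)=\mathcal N(0,\frac{R^2}D\mathbf I)$ almost surely. If $0<\lambda<\lambda^*$, the loss tends to $-\infty$ along models that concentrate on the sphere.
\end{theorem}

\begin{proof}
Rescaling adds a constant to the loss, so let $R=1$. Put $d=D-1$ and $\theta=1/\lambda^*=d/(D+1)$. The collapsed VAE has loss $\ell_0=\frac D2\log(2\pi e/D)$. We show that every Gaussian density $g=\mathcal N(\mu,\Sigma)$ satisfies
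\begin{equation}\label{eq:sharp}
\E\,g(X)^\theta\le e^{-\theta\ell_0},
\end{equation}
with equality only for $\mathcal N(0,\mathbf I/D)$.

Let $t(x)=(x-\mu)^\top\Sigma^{-1}(x-\mu)$. The inequality $e^s\ge1+s$, at $s=(t-D)/(D+1)$, gives
\begin{equation}\label{eq:tangent}
e^{-\theta(t-D)/2}\le\Big(\frac{1+t}{D+1}\Big)^{-d/2},
\end{equation}
with equality only at $t=D$. We have $1+t(x)=Q(1,x)$, where
\[
Q(x_0,x)=x_0^2+(x-x_0\mu)^\top\Sigma^{-1}(x-x_0\mu)
\]
is a positive definite form on $\R^{D+1}$ with determinant $1/\det\Sigma$.

Let $\Lambda$ be a linear map preserving the Lorentz form $|x|^2-x_0^2$. For $|x|=1$, write $\Lambda(1,x)=j(x)\,(1,\gamma(x))$, where $\gamma$ is a diffeomorphism of the sphere. Differentiating along the sphere and taking Lorentz norms gives $|dx|^2=j^2|d\gamma|^2$. So $\gamma$ has Jacobian $|j|^{-d}$, and $\E\,Q(1,X)^{-d/2}$ does not change when $Q$ is replaced by $Q\circ\Lambda$.

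Since $Q$ is positive definite, it can be diagonalized together with the Lorentz form. We may thus choose $\Lambda$ with $Q\circ\Lambda=\sum_{i=0}^Da_ix_i^2$, where $a_i>0$ and $\prod_{i=0}^Da_i=1/\det\Sigma$. Put $b_i=(a_0+a_i)/(D+1)$ for $1\le i\le D$. A Gaussian integral in polar coordinates gives $\E(\sum_ib_iX_i^2)^{-D/2}=\prod_ib_i^{-1/2}$. By Jensen's inequality,
\[
\E\Big(\frac{1+t(X)}{D+1}\Big)^{-d/2}
=\E\Big(\sum_{i=1}^Db_iX_i^2\Big)^{-d/2}
\le\prod_{i=1}^Db_i^{-d/(2D)}
\le\big(D^D\det\Sigma\big)^{\theta/2}.
\]
The last step is the arithmetic--geometric mean inequality $b_i^{D+1}\ge a_0(a_i/D)^D$. Together with (\ref{eq:tangent}), this proves (\ref{eq:sharp}). Equality forces $t=D$ on the whole sphere, that is, $\mu=0$ and $\Sigma=\mathbf I/D$.

Now (\ref{eq:dv}) with $\psi=p(x|z)^\theta$ gives $\Rec+\lambda^*\Lat\ge\ell_0$. If $\lambda\ge\lambda^*$ and the loss equals $\ell_0$, equality holds in (\ref{eq:sharp}) for $p$-almost every $z$. As $\Lat<\infty$, it also holds almost surely at $z=Z$. Then $\Rec=\ell_0$, and hence $\Lat=0$.

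For $\lambda<\lambda^*$, take the uniform prior on the sphere. Let $q(\cdot|x)$ be uniform on the cap $|z-x|\le s$, and let
\[
p(\cdot|z)=\mathcal N\big(z,\ s^2(\mathbf I-zz^\top)+s^4zz^\top\big).
\]
Since $(x-z)\cdot z=-|x-z|^2/2$, we get $\Rec=(D+1)\log s+O(1)$, while $\Lat=-(D-1)\log s+O(1)$. The loss tends to $-\infty$ as $s\to0$.
\end{proof}

Passing from a scalar variance to a full covariance therefore doubles the tolerated excess weight, from $1/(D-1)$ to $2/(D-1)$. The reason is that it halves the latent cost of a given sharpness. The next section finds what replaces this factor on other manifolds.

\section{Inspecting the latent cost}\label{sec:cost}

\subsection{Setting}\label{sec:setting}

Let $M\subset\R^D$ be a connected embedded real-analytic submanifold without boundary, of dimension $d$ with $1\le d<D$. Put $m=D-d$. Let $Y$ have a bounded, compactly supported density with respect to the volume of $M$. The data are
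\[
X=Y+\tau G,\qquad 0<\tau\le1,
\]
where $G\sim\mathcal N(0,\mathbf I)$ is independent of $Y$. The \emph{latent cost} of a class $\mathcal C$ of observation densities is
\[
L_{\mathcal C}(\tau,\varepsilon)=\inf\{\Lat:\ \Gap\le\varepsilon,\ \ p(\cdot|z)\in\mathcal C\text{ for all }z\}.
\]
Constants $c,C>0$ may depend on $M$, on the charts used, on the law of $Y$ and, in upper bounds on the latent cost, on $\varepsilon$. They never depend on $\tau$ or on the VAE.

The support of $Y$ is covered by $C\tau^{-d}$ balls of radius $\tau$. Given a ball containing $Y$, the entropy of $X$ is at most $D\log\tau+C$. Therefore
\begin{equation}\label{eq:entropy}
h(X)\le m\log\tau+C .
\end{equation}

A \emph{chart} is a parametrization of an open piece of $M$ which, after a rigid motion, reads $\varphi(u)=(u,F(u))$. Here $u$ ranges over an open ball $B\subset\R^d$ of diameter at most $1$, and $F$ is analytic near $\overline B$ with values in $\R^m$. We write $\partial_v^k$ for the $k$-th derivative along $v$, $\Ball$ for the closed unit ball of $\R^d$, $\|A\|$ for the operator norm, and $|S|$ for the volume of a set.

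\subsection{Flat ellipsoids}

The exponent will measure the largest ellipsoids on which $F$ is affine up to an error $\tau$. We first show that finitely many derivatives control this error. The proof uses Bautin's ideal (see \cite{ry}) and the ray argument of \cite{bg}.

\begin{lemma}\label{le:jets}
Any chart can be shrunk around any of its points so that, for some integer $K\ge3$, the following holds.
\begin{enumerate}
\item[(i)] If $u,u+v\in B$, then $|F(u+v)-F(u)-\partial_vF(u)|\le2\max_{2\le k\le K}|\partial_v^kF(u)|$.
\item[(ii)] Let $g=\ell\circ\varphi$ with $\ell:\R^D\to\R$ affine, and let $A$ be a $d\times d$ matrix. Let $\Omega\subset B$ be convex and contain a translate of $A\Ball$, and let $S\subset\Omega$ have positive volume. Then
\[
|\partial_v^kg(u)|\le C\,(|\Omega|/|S|)^K\sup_S|g|
\qquad(u\in\Omega,\ v\in A\Ball,\ 1\le k\le K),
\]
where $C$ depends only on $d$ and $K$.
\end{enumerate}
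\end{lemma}

\begin{proof}
Let $u_0$ be the given point. The ring of analytic germs in $(u,v,\xi)\in\R^d\times\R^d\times\R^m$ at $(u_0,0,0)$ is Noetherian. So, for some $K\ge3$, the germ $\xi\cdot\partial_v^{K+1}F(u)$ lies in the ideal generated by the germs $\xi\cdot\partial_v^kF(u)$, $2\le k\le K$. Near that point,
\[
|\xi\cdot\partial_v^{K+1}F(u)|\le C\max_{2\le k\le K}|\xi\cdot\partial_v^kF(u)| .
\]
By linearity this holds for all $\xi$. The left side has higher degree in $v$ than each term on the right, so we may take $C=1$ after shrinking the range of $v$. Choose $B$ accordingly. For $u,u+v\in B$ and $g$ as in (ii), the function $\gamma(t)=g(u+tv)$ then satisfies
\begin{equation}\label{eq:ode}
|\gamma^{(K+1)}(t)|\le\max_{2\le k\le K}|\gamma^{(k)}(t)|,\qquad0\le t\le1 .
\end{equation}
Gronwall's inequality gives $|\gamma''(t)|\le e\max_{2\le k\le K}|\gamma^{(k)}(0)|$, and Taylor's formula gives (i).

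For (ii), let $\nu(t)=\max_{0\le k\le K}|\gamma^{(k)}(t)|$ and $\nu^*=\max_{[0,1]}\nu$. We claim that for every $T\subset[0,1]$ of positive length,
\begin{equation}\label{eq:remez}
\nu^*\le C|T|^{-K}\sup_T|\gamma| .
\end{equation}
By (\ref{eq:ode}) and Gronwall's inequality, $\nu\ge\nu^*/e$ everywhere, and each $\gamma^{(k)}$ with $k\le K$ is $\nu^*$-Lipschitz. Cut $[0,1]$ into six equal intervals, and take one, $I$, with $|T\cap I|\ge|T|/6$. Looking at its midpoint, we find $k\le K$ with $|\gamma^{(k)}|\ge\nu^*/4$ throughout $I$. Choose $k+1$ points of $T\cap I$ at mutual distances at least $c|T|$. The divided difference of $\gamma$ at these points has modulus at least $\nu^*/(4\,k!)$ and at most $C|T|^{-k}\sup_T|\gamma|$. This proves (\ref{eq:remez}).

Fix $u\in\Omega$. Polar coordinates at $u$ yield a segment in $\Omega$, starting at $u$, of which $S$ occupies a fraction at least $|S|/(2d|\Omega|)$. So (\ref{eq:remez}) gives
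\[
\sup_\Omega|g|\le C(|\Omega|/|S|)^K\sup_S|g| .
\]
Next, (\ref{eq:remez}) with $T=[0,1]$ gives $|\partial_v^kg(u)|\le C\sup_\Omega|g|$ whenever $u+v\in\Omega$. Let $u_1+A\Ball\subset\Omega$. The polynomial $y\mapsto\partial^k_{u_1-u+Ay}\,g(u)$ obeys this bound on $\Ball$. Up to a constant, so does its homogeneous part of degree $k$, which is $\partial^k_{Ay}g(u)$.
\end{proof}

From now on all charts are as in Lemma~\ref{le:jets}. The flatness of the ellipsoid $A\Ball$ at $u$ is measured by
\[
N(u,A)=\max\{|\partial_v^kF(u)|:\ v\in A\Ball,\ 2\le k\le K\}.
\]
We need the following consequence of the Hilbert--Mumford and Kempf--Ness theory, proved in \cite{gressman}. Let $SL_d(\R)$ act by a polynomial representation on a finite-dimensional real normed space. Let $P_1,\dots,P_s$ be nonconstant homogeneous generators of the algebra of invariant polynomials, which is finitely generated. Then
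\begin{equation}\label{eq:git}
\inf_{g\in SL_d(\R)}\|x\cdot g\|\le C\max_i|P_i(x)|^{1/\deg P_i}\qquad\text{for all }x.
\end{equation}

\begin{lemma}\label{le:exp}
For each chart there are a rational $\alpha\ge0$ and a function $\omega\ge0$, with $\log\omega$ integrable on $B$, such that for all $u\in B$:
\begin{enumerate}
\item[(i)] if $t>0$, $\|A\|\le1$ and $N(u,A)\le t$, then $\omega(u)|\det A|\le Ct^\alpha$;
\item[(ii)] for every $0<\tau\le1$ there is $A$ with $\|A\|\le1$, $N(u,A)\le\tau$ and $|\det A|\ge c\tau^\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider tuples $x=(a_1,\dots,a_K)$, where $a_1:\R^d\to\R^d$ is linear and, for $k\ge2$, $a_k:\R^d\to\R^m$ is a homogeneous polynomial map of degree $k$. Put $\|x\|=\max_k\sup_\Ball|a_k|$ and $x\cdot A=(a_k\circ A)_k$.

The action commutes with the scaling of each $a_k$. We may therefore take generators $P_i$ of the $SL_d(\R)$-invariants that are homogeneous in each $a_k$, say of degree $n_{ik}$, and include $\det a_1$ among them. Put
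\[
b_i=\sum_{k\ge2}n_{ik},\qquad w_i=\frac1d\sum_{k\ge1}k\,n_{ik}>0 .
\]
Then $P_i(x\cdot A)=(\det A)^{w_i}P_i(x)$ whenever $\det A>0$. Let $x(u)$ be the tuple with $a_1=\mathrm{id}$ and $a_k(v)=\partial_v^kF(u)$. Define
\begin{equation}\label{eq:alpha}
\alpha=\max\{b_i/w_i:\ P_i(x(u))\text{ is not identically zero on }B\}.
\end{equation}
For an index $i$ attaining the maximum, let $\omega(u)=|P_i(x(u))|^{1/w_i}$. This is a power of the modulus of a nonzero function analytic near $\overline B$, so $\log\omega$ is integrable.

In (i) we may assume $\det A>0$, composing $A$ with a reflection if needed. Then
\[
(\omega(u)\det A)^{w_i}=|P_i(x(u)\cdot A)|\le Ct^{b_i},
\]
which is the claim.

For (ii), let $\sigma=\delta\tau^{\alpha/d}$. Let $x$ be obtained from $x(u)\cdot(\sigma\mathbf I)$ by dividing $a_2,\dots,a_K$ by $\tau$. For every $j$,
\[
P_j(x)=\delta^{dw_j}\,\tau^{\alpha w_j-b_j}\,P_j(x(u)).
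\]
By (\ref{eq:alpha}), these numbers tend to $0$ with $\delta$, uniformly in $u$ and $\tau\le1$. For a small fixed $\delta$, (\ref{eq:git}) yields $g\in SL_d(\R)$ with $\|x\cdot g\|\le1$. Take $A=\sigma g$.
\end{proof}

Lemma~\ref{le:exp} provides one ellipsoid at each point. These ellipsoids can be very eccentric, and nothing yet says that they cover the manifold evenly. The next lemma is what turns them into a VAE.

\begin{lemma}\label{le:field}
For each $0<\tau\le1$ there are a $3$-Lipschitz matrix field $A$ on $\R^d$, vanishing outside $B$, and a function $\chi:B\to[0,1]$ with $\int_B\log(1/\chi)\le C$, such that on $B$
\[
\|A(u)\|\le1,\qquad N(u,A(u))\le\tau,\qquad|\det A(u)|\ge c\,\tau^\alpha\chi(u)^d .
\]
\end{lemma}

\begin{proof}
We use three properties of the sets and maps definable in the o-minimal structure $\R_{\rm an}$ \cite{vdm}. A definable family of nonempty sets has a definable selection. A definable map is $C^1$ near almost every point. In a definable family of subsets of $\R$, the number of connected components is bounded.

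The function $N$ is definable. So we can select, definably in $(u,\tau)$, a matrix $A_0(u)$ maximizing $|\det A|$ under the constraints $\|A\|\le1$ and $N(u,A)\le\tau$. Set $A_0=0$ outside $B$. For $0<s\le1$, let $E_s$ consist of $\partial B$, of the points of $B$ near which $A_0$ is not $C^1$, and of those at which its derivative has norm greater than $1/s$. These sets increase with $s$ and form a definable family in $(s,\tau)$.

Fix an entry of $A_0$ and a line parallel to an axis. Among the $C^1$ points of the line, those where the entry has a positive derivative along the line form a bounded number of intervals, and so do those where it has a negative derivative. On each interval the entry varies by at most $2$. By Fubini's theorem, $\int_B\|A_0'\|\le C$ uniformly in $\tau$. Hence $|E_s|\le Cs$.

Thickening $E_s$ by $s$ along one axis adds at most $Cs$ to its volume, because each parallel line meets it in a bounded number of intervals. The result is again a bounded definable family. Repeating this for each axis gives
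\begin{equation}\label{eq:nbhd}
|\{u:\operatorname{dist}(u,E_s)<s\}|\le Cs .
\end{equation}

For $u\in B$ put $\chi(u)=\sup\{s\in(0,1]:\operatorname{dist}(u,E_s)\ge s\}$. Put $\chi(u)=0$ if this set is empty or if $u\notin B$. By (\ref{eq:nbhd}), $\int_B\log(1/\chi)\le C$. If $s$ belongs to the set for $u$, then $s-|u-u'|$, when positive, belongs to the set for $u'$. So $\chi$ is $1$-Lipschitz.

If $|u-u'|<\chi(u)$, the segment $[u,u']$ avoids $E_s$ for all $s<\chi(u)$, and so $\chi(u)\|A_0(u)-A_0(u')\|\le|u-u'|$. Otherwise the same quantity is at most $2\chi(u)\le2|u-u'|$. Thus $A=\chi A_0$ is $3$-Lipschitz. The other properties follow from Lemma~\ref{le:exp}(ii).
\end{proof}

\subsection{Results and analysis}

\begin{theorem}\label{th:cost}
In the setting of Section~\ref{sec:setting}, the rational number (\ref{eq:alpha}) has the same value $\alpha=\alpha(M)$ in all charts. Moreover:
\begin{enumerate}
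\item[(i)] every VAE with log-concave observation densities satisfies
\[
\Lat\ge\alpha\log(1/\tau)-C(1+\Gap);
\]
\item[(ii)] for every $\varepsilon>0$ there is a VAE with $\Gap\le\varepsilon$ and $\Lat\le\alpha\log(1/\tau)+C$, whose observation densities are Gaussians with covariance $\tau^2\mathbf I$ plus a matrix of rank at most $d$.
\end{enumerate}
Hence, for fixed $\varepsilon>0$, $L_{\mathcal C}(\tau,\varepsilon)=\alpha\log(1/\tau)+O(1)$ for every class $\mathcal C$ of log-concave densities that contains these Gaussians.
\end{theorem}

\begin{proof}
Assume first that $Y=\varphi(U)$ for a single chart, where $U$ has a bounded density $f$ with compact support in $B$. Let $\alpha$ and $\omega$ be given by Lemma~\ref{le:exp}.

\emph{Step 1: the part of $M$ inside an ellipsoid.}
For $\mu\in\R^D$ and $\Sigma\succeq\tau^2\mathbf I$, put
\[
S=\{u\in B:|\Sigma^{-1/2}(\varphi(u)-\mu)|\le1\},\qquad\kappa=\tau^{-m}\sqrt{\det\Sigma}.
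\]
We show that, for every fixed $\theta<1$ close enough to $1$ and uniformly in $\mu$ and $\Sigma$,
\begin{equation}\label{eq:ell}
\int_S\omega^{1-\theta}\le C\,\tau^{\alpha(1-\theta)}\kappa^\theta .
\end{equation}
Assume $|S|>0$ and let $\rho=\kappa/|S|$. Project the ellipsoid $\{|\Sigma^{-1/2}(x-\mu)|\le1\}$ onto the $u$-coordinates, and let $\Omega$ be the intersection of this projection with $B$. It is convex and contains $S$. Its volume is at most $C$ times the product of the $d$ largest semi-axes, so $|\Omega|\le C\kappa$. By John's theorem, $\Omega$ contains a translate of some $A\Ball$ with $|\det A|\ge c|\Omega|$, and necessarily $\|A\|\le1$. Thus
\begin{equation}\label{eq:rho}
\rho\ge c,\qquad|\Omega|/|S|\le C\rho,\qquad\kappa/|\det A|\le C\rho .
\end{equation}
Fix $u\in S$. Lemma~\ref{le:jets}(ii), applied to the coordinates of $\Sigma^{-1/2}(\varphi-\mu)$, gives
\begin{equation}\label{eq:der}
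|\Sigma^{-1/2}\partial_v^k\varphi(u)|\le C\rho^K\qquad(v\in A\Ball,\ 1\le k\le K).
\end{equation}

Consider the following $D$ vectors: the $d$ columns of $\varphi'(u)A$; a vector $(0,\partial_v^kF(u))$ whose length attains $N(u,A)$; and $m-1$ vectors of length $\tau$ in $\{0\}\times\R^m$, orthogonal to the previous vector and to each other. Their determinant has modulus $|\det A|\,N(u,A)\,\tau^{m-1}$. After multiplication by $\Sigma^{-1/2}$, the first $d+1$ vectors have length at most $C\rho^K$ and the others have length at most $1$. Hadamard's inequality and (\ref{eq:rho}) give
\[
N(u,A)\le C\tau\rho^{K(d+1)}\frac{\kappa}{|\det A|}\le C\tau\rho^{K(d+1)+1}.
\]
Since $|S|\le C|\det A|$ and $\rho\ge c$, Lemma~\ref{le:exp}(i) now yields, for every large enough fixed $n$,
\begin{equation}\label{eq:key}
\omega(u)\,|S|\le C\tau^\alpha\rho^n\qquad(u\in S).
\end{equation}
That is, $\omega\le C\tau^\alpha\kappa^n|S|^{-n-1}$ on $S$. Raising this to the power $1/(n+1)$ and integrating over $S$ proves (\ref{eq:ell}) with $\theta=n/(n+1)$.

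\emph{Step 2: the lower bound.}
Let $g$ be a log-concave density, and let $\tilde g=g*\mathcal N(0,\tau^2\mathbf I)$. Then $\tilde g$ is log-concave, with some mean $\mu$ and a covariance $\Sigma\succeq\tau^2\mathbf I$. Every log-concave density with these moments is bounded by
\[
C(\det\Sigma)^{-1/2}\exp\big(-c|\Sigma^{-1/2}(x-\mu)|\big),
\]
where the constants depend only on $D$ \cite{ks}. By Jensen's inequality, $\E[g(X)^\theta\mid U]\le\tilde g(\varphi(U))^\theta$. Applying (\ref{eq:ell}) to $j^2\Sigma$ for $j=1,2,\dots$, we obtain
\begin{equation}\label{eq:moment}
\E\big[\omega(U)^{1-\theta}g(X)^\theta\big]
\le C(\det\Sigma)^{-\theta/2}\sum_{j\ge1}e^{-c\theta(j-1)}\tau^{\alpha(1-\theta)}(j^D\kappa)^\theta
\le C\tau^{\alpha(1-\theta)-m\theta}.
\end{equation}
Use (\ref{eq:dv}) with $\psi=\omega(U)^{1-\theta}p(X|z)^\theta$. Since $\E\log\omega(U)$ is finite,
\[
-\theta\,\Rec\le\Lat+\big(\alpha(1-\theta)-m\theta\big)\log\tau+C .
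\]
By (\ref{eq:gap}) and (\ref{eq:entropy}), $\Rec\le\Gap-\Lat+m\log\tau+C$. Substituting gives
\[
(1-\theta)\Lat\ge(1-\theta)\alpha\log(1/\tau)-\theta\,\Gap-C,
\]
which is (i).

\emph{Step 3: the construction.}
Let $A$ be the field of Lemma~\ref{le:field}, and let $0<\delta<1/6$. Choose a density $\tilde f$ on $B$, continuous and positive on $\overline B$, with $\KL(f\|\tilde f)\le\varepsilon/2$. For this it suffices to mollify $f$ and mix it with a small multiple of the uniform density. The generative model draws $Z\sim\tilde f$, $\xi\sim\mathcal N(0,\mathbf I_d)$ and $G$ independently, and outputs
\[
\varphi(Z)+\delta^2\varphi'(Z)A(Z)\xi+\tau G .
\]
Its latent variable is $Z$ alone. The observation model is therefore Gaussian, with mean $\varphi(z)$ and covariance
\[
\Sigma(z)=\tau^2\mathbf I+\delta^4\varphi'(z)A(z)A(z)^\top\varphi'(z)^\top .
\]

To define the inference model, draw $(U,X)$ from the data. Independently, draw $\xi$ from $\mathcal N(0,\mathbf I_d)$ conditioned on $|\xi|\le1/\delta$. The map
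\[
T_\xi(z)=z+\delta^2A(z)\xi
\]
differs from the identity by a $3\delta$-Lipschitz map that vanishes outside $B$. It is therefore a bi-Lipschitz bijection of $\R^d$, and it maps $B$ onto $B$. Put $Z=T_\xi^{-1}(U)$, and let $q(z|x)$ be the conditional law of $Z$ given $X=x$. Given $\xi$, the density of $Z$ is
\begin{equation}\label{eq:dens}
f(T_\xi z)\,|\det T_\xi'(z)|\le(1+3\delta)^df(T_\xi z).
\end{equation}

By (\ref{eq:gap}), $\Gap$ is at most the divergence between the two laws of $(\xi,Z,X)$. The chain rule splits this divergence into three terms.
\begin{itemize}
\item The term for $\xi$ is $-\log\Pr(|\mathcal N(0,\mathbf I_d)|\le1/\delta)$.
\item By (\ref{eq:dens}), the term for $Z$ given $\xi$ is at most
\[
\KL(f\|\tilde f)+3d\delta+\E\log\big(\tilde f(U)/\tilde f(Z)\big),
\]
where $|U-Z|\le\delta$ and $\log\tilde f$ is uniformly continuous.
\item The term for $X$ given $(\xi,Z)$ is
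\[
\frac1{2\tau^2}\,\E\,|\varphi(U)-\varphi(Z)-\varphi'(Z)(U-Z)|^2 .
\]
Since $U-Z\in\delta A(Z)\Ball$, Lemma~\ref{le:jets}(i) bounds it by $2\delta^4$.
\end{itemize}
Hence $\Gap\le\varepsilon$ for some $\delta$ that does not depend on $\tau$.

As $\varphi'^\top\varphi'\succeq\mathbf I_d$, we have $\sqrt{\det\Sigma(z)}\ge\tau^m\delta^{2d}|\det A(z)|$. The density of $Z$ is bounded by (\ref{eq:dens}), so $\E\log(1/\chi(Z))\le C$. Therefore
\[
\Rec\ge\tfrac12\E\log\det\Sigma(Z)\ge(m+\alpha)\log\tau-C .
\]
Finally $\Lat=\Gap+h(X)-\Rec\le\alpha\log(1/\tau)+C$, which is (ii).

\emph{Step 4: several charts.}
If two charts overlap, apply the above in each of them to one density supported in the overlap. The latent cost does not refer to a chart, so the two exponents agree. As $M$ is connected, all charts have the same exponent.

In general, a partition of unity gives $Y=\varphi_J(U)$, where the random index $J$ takes finitely many values and, given $J$, $U$ has a bounded density with compact support in $B_J$. For (i), take a common $\theta$, use the weight $\omega_J(U)$, and average (\ref{eq:moment}) over $J$. For (ii), use the latent variable $(J,Z)$, with the true law of $J$ as its prior, and average the estimates of Step~3 over $J$.
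\end{proof}

The same argument gives the cost of the two learned-variance models of \cite{bs}.

\begin{proposition}\label{pr:diag}
In the setting of Section~\ref{sec:setting}, assume that no coordinate axis is everywhere tangent to $M$, which holds if $M$ is compact. For Gaussians with scalar or diagonal covariance, and fixed $\varepsilon>0$, the latent cost is $d\log(1/\tau)+O(1)$.
\end{proposition}

\begin{proof}
For the upper bound, split the noise into two independent halves, and let $Z$ be $Y$ plus the first half. Take $p(\cdot|z)=\mathcal N(z,\frac{\tau^2}2\mathbf I)$, with the true prior and posterior. Then $\Gap=0$ and $\Rec=D\log\tau+O(1)$, and (\ref{eq:entropy}) gives the bound.

For the lower bound, only diagonal matrices $\Sigma=\operatorname{diag}(s_i^2)$ occur in Step~2. It suffices to prove (\ref{eq:key}) for them, with $d$ in place of $\alpha$ and with another weight $\omega$. Write $\varphi$ in the original coordinates. By analyticity and connectedness, no axis is tangent throughout a chart. So for each $j\le D$ there is a set $I_j$ of $d$ rows, not containing $j$, whose minor $\Delta_j(u)$ in $\varphi'(u)$ is not identically zero. From (\ref{eq:der}) with $k=1$, and from $s_i\ge\tau$,
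\[
|\Delta_j(u)\det A|\le C\rho^{Kd}\prod_{i\in I_j}s_i\le C\rho^{Kd}\,\kappa\,\tau/s_j .
\]
By (\ref{eq:rho}), $|\Delta_j(u)|\,s_j\le C\tau\rho^{Kd+1}$. Let $\omega=\prod_j|\Delta_j|$. Multiplying over $j$ gives $\omega(u)\kappa\le C\tau^d\rho^{D(Kd+1)}$, and (\ref{eq:key}) follows since $|S|\le C\kappa$.
\end{proof}

\subsection{Impact of the curvature}

The Hessians $H_1,\dots,H_m$ of the components of $F$ at a point represent the second fundamental form of $M$. Their \emph{noncommutative rank} is given by either side of the identity
\begin{equation}\label{eq:nc}
\max_{n\ge1,\ T_j\in\R^{n\times n}}\frac1n\rank\sum_jH_j\otimes T_j
\ =\ \min_{E_1,E_2}\,(2d-\dim E_1-\dim E_2),
\end{equation}
where the minimum runs over subspaces of $\R^d$ with $v_2^\top H_jv_1=0$ for all $v_1\in E_1$, $v_2\in E_2$ and all $j$ \cite{fr,iqs}. It does not depend on the chart. Let $r=r(M)$ be its largest value on $M$.

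\begin{theorem}\label{th:rank}
For every $M$ as in Section~\ref{sec:setting},
\[
\frac r2\le\alpha(M)\le\frac{2d+r}6 .
\]
In particular $\alpha=d/2$ if and only if $r=d$, which holds for every compact $M$. The lower bound is attained for all $0\le r\le d$. The upper bound is attained, with $d=5$, $r=4$ and $\alpha=7/3$, by the graph in $\R^7$ of
\begin{equation}\label{eq:example}
F(S,w)=S\,\big(w+(\det S)\,e_1\big),\qquad
S=\begin{pmatrix}s_1&s_2\\s_2&s_3\end{pmatrix},\quad w\in\R^2,\quad e_1=\begin{pmatrix}1\\0\end{pmatrix}.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Lower bound.} Take a point $u$ where some $\mathbf H=\sum_jH_j\otimes T_j$ has rank $rn$, and let $A$ be given by Lemma~\ref{le:exp}(ii). The matrix $(A\otimes\mathbf I)^\top\mathbf H(A\otimes\mathbf I)$ has norm at most $C\tau$. All singular values of $A^{-1}\otimes\mathbf I$ are at least $1$, so each of its exterior powers has norm at most $|\det A|^{-n}$. Hence
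\[
0<\|{\textstyle\bigwedge^{rn}}\mathbf H\|\le C|\det A|^{-2n}\tau^{rn}\le C\tau^{n(r-2\alpha)}.
\]
Letting $\tau\to0$ gives $\alpha\ge r/2$.

\emph{Upper bound.} Take a point with $\omega(u)>0$, and subspaces as in (\ref{eq:nc}) with $\dim E_1+\dim E_2\ge2d-r$. The $H_j$ are symmetric, so the pair $(E_1\cap E_2,\,E_1+E_2)$ has the same properties. We may thus assume $E_1\subset E_2$.

Let $A$ act as $c\tau^{1/3}$ on $E_1$, as $c\tau^{1/2}$ on $E_2\cap E_1^\perp$, and as $c\tau^{2/3}$ on $E_2^\perp$. The blocks of $A^\top H_jA$ between $E_1$ and $E_2$ vanish, and the other blocks are $O(c^2\tau)$. Derivatives of order at least $3$ along $A\Ball$ are $O(c^3\tau)$. So $N(u,A)\le\tau$ for small $c$. Lemma~\ref{le:exp}(i), with $\tau\to0$, gives
\[
\alpha\le\frac{\dim E_1}3+\frac{\dim E_2-\dim E_1}2+\frac{2(d-\dim E_2)}3
=\frac{4d-\dim E_1-\dim E_2}6\le\frac{2d+r}6 .
\]

If $M$ is compact, the radial component of the second fundamental form is definite at a point farthest from the origin, so $r=d$. For $F(u)=\frac12(u_1^2+\dots+u_r^2)$, the diagonal matrix with $r$ entries $\sqrt\tau$ followed by $d-r$ entries $1$ has $N(u,A)\le\tau$ everywhere. So $\alpha=r/2$ for this manifold.

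\emph{The example.} Let $v=(\dot S,\dot w)$, and let $\dot\Delta$ be the derivative of $\det S$ along $\dot S$. Expanding (\ref{eq:example}) and using $(\det\dot S)\,\mathbf I=\dot S\adj\dot S$, we find
\[
\tfrac12\partial_v^2F=\dot S\,\big(\dot w+\dot\Delta\,e_1+(\adj\dot S)Se_1\big),\qquad
\tfrac16\partial_v^3F=(\det\dot S)\,\dot Se_1 .
\]
The adjugate of a $2\times2$ matrix is linear in its entries. At every point, the bracket therefore vanishes on a three-dimensional subspace of vectors $v$. Taking this subspace for both $E_1$ and $E_2$ shows that $r\le4$, and hence $\alpha\le7/3$.

At the origin, the quadratic part of $F_1+tF_2$ is $(s_1+ts_2)w_1+(s_2+ts_3)w_2$. Its Hessian $H(t)$ has rank $4$, so $r=4$. Its kernel is spanned by $k_t=(t^2,-t,1,0,0)$, so $\adj H(t)=c_tk_tk_t^\top$ with $c_t\ne0$. Let $A$ be given by Lemma~\ref{le:exp}(ii) at the origin. Then
\[
\adj\big(A^\top H(t)A\big)=c_t(\det A)^2\,(A^{-1}k_t)(A^{-1}k_t)^\top .
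\]
For $t\in\{0,1\}$, the entries on the left are $4\times4$ minors of a matrix of norm $O(\tau)$. It follows that $|A^{-1}k_t|\le C\tau^2/|\det A|$. The vector $v=k_0+k_1=(1,-1,2,0,0)$ has $\partial_v^3F=(6,-6)$. Therefore
\[
6\le|\partial_v^3F|\le\tau\,|A^{-1}v|^3\le C\tau^7|\det A|^{-3}\le C\tau^{7-3\alpha},
\]
and $\alpha\ge7/3$.
\end{proof}

On the manifold (\ref{eq:example}), the optimal volume is reached by ellipsoids with three axes of length $\tau^{1/3}$ and two of length $\tau^{2/3}$. These are much larger than a tangent ball of radius $\sqrt\tau$, so the shape of the covariance inside the tangent space matters, and not only the tangent space itself.

The ordinary rank cannot replace $r$ in Theorem~\ref{th:rank}. On the graph of the cross product $(a,b)\mapsto a\times b$, where $d=6$, every linear combination of the Hessians has rank at most $4$. But the skew-symmetric $3\times3$ matrices have full noncommutative rank \cite[Example 1.1]{dm}, so $r=6$ and $\alpha=3$.

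\section{Conclusion and Perspectives}\label{sec:concl}

These results bound what can be gained by following the proposal of \cite{bs}. For analytic manifolds with isotropic noise, a correction of rank $d$ to a scalar variance is optimal among all log-concave observation models, up to a number of nats that stays bounded as the noise vanishes. The remaining latent cost is $\alpha(M)\log(1/\tau)$, and it diverges unless $M$ is flat. On the sphere, no learned Gaussian covariance prevents collapse once the latent weight reaches $1+2/(D-1)$.

The lower bounds hold for every architecture. The constructions use unrestricted priors and inference models, and we make no claim that training finds them.

A first open question is how the $O(1)$ term in Theorem~\ref{th:cost} grows as $\varepsilon\to0$. A second is which rational numbers occur as $\alpha(M)$, and in particular whether their denominators are unbounded.

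\end{document}
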